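# Large Global Volatility Matrix Estimation by Factor Alignment: The Minimax Cost of Non-Synchronized Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a large covariance matrix from $T$ daily returns when markets close at different times and returns follow a global and national factor model. If $d$-day correlations have bias of order $d^{-\beta}$, $0<\beta\le1$, the error bounds for Structured-POET contain a term of order at least $T^{-\beta/(1+2\beta)}$. We propose Aligned-POET, which uses low-frequency returns only to estimate one orthogonal matrix per continent. Suppose that the factors are strong, that every global factor is pervasive in every continent, and that the return components are serially uncorrelated within continents and satisfy a fourth-moment condition. Then, with $L$ countries, this term falls to $T^{-\beta/(1+\beta)}+(LT)^{-\beta/(1+2\beta)}$, and it disappears when there is one global factor. With two or more global factors, a Gaussian lower bound shows that the new term is optimal in the elementwise norm. We also give bounds for weak factors, for the relative Frobenius norm, and for the inverse matrix. The last depends on the separation between global and national loadings, and we show that this dependence cannot be dropped.

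**Key words:** International financial market, minimax rate, multi-level factor model, POET, Procrustes alignment.

## 1 Introduction

Latent factor models make large covariance matrices estimable by reducing them to a low-rank part and a sparse part. The POET method of Fan et al. (2013) estimates the first by principal components and the second by thresholding (Bickel and Levina, 2008). See Fan et al. (2024) for weak factors. International returns also contain national factors, for which Choi and Kim (2023a) introduced Double-POET.

A further difficulty is that exchanges close at different times, so daily correlations between continents are biased. When the lead-lag structure is specified, the bias can be corrected directly (Burns et al., 1998; Hayashi and Yoshida, 2005; Scholes and Williams, 1977). Choi and Kim (2023b), henceforth CK, leave this structure unspecified and require only that the bias of $d$-day correlations be $O(d^{-\beta})$. Their Structured-POET estimator uses daily returns within continents and $d$-day returns between them. For $p$ assets, each bound in their Theorem 3.1 contains
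$$\varrho_T=\sqrt{d\log p/T}+d^{-\beta},\tag{1.1}$$
multiplied by a power of $p$ when the global factors are weak. No window makes (1.1) of smaller order than $T^{-\beta/(1+2\beta)}$. We are not aware of a better rate, or of a lower bound, for this model.

This paper shows that the cost can be smaller. If every global factor is pervasive in every continent, daily data determine the loadings of each continent up to an orthogonal matrix. We estimate these matrices by matching the $d$-day returns of factor-mimicking portfolios. Once aligned, these portfolios are almost perfectly correlated at long horizons, and their leading sampling errors cancel. For strong factors, under the time series conditions of Assumption 3.2, this replaces (1.1) by
$$d/T+\sqrt{d/(LT)}+d^{-\beta}.$$
For example, if $\beta=1$ and the number of countries satisfies $L\gtrsim\sqrt T$, the cost falls from $T^{-1/3}$ to $T^{-1/2}$. With one global factor, only a sign is unknown, and the term vanishes. With two or more, we prove a matching lower bound in the elementwise norm. We also show that a variant of the procedure reduces the powers of $p$ in CK under their own low-frequency conditions.

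Several ingredients have precedents. Procrustes rotations (Schönemann, 1966) have been used to join low-rank estimates from overlapping submatrices (Chang et al., 2022; Zheng et al., 2026; Zhou et al., 2021). Our blocks do not overlap and are linked only through long-horizon comovement. The cancellation is related to narrow-band regression under fractional cointegration (Robinson, 1994) and to superefficient spectral estimation at a zero of the spectrum (Paparoditis and Politis, 2012). Our first step is a block version of iterated principal factor analysis, as in Zhang et al. (2022).

Section 2 describes the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 concludes. The Appendix contains the proofs.

## 2 Model Setup and Estimation Procedure

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$ for the operator, Frobenius and elementwise norms. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|A\|_\infty$ and $\|A\|_{2,\infty}$. The relative Frobenius norm is $\|A\|_\Sigma=p^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. For symmetric $H$, the columns of $\mathrm{PC}_r(H)$ are the $r$ leading unit eigenvectors, each multiplied by the square root of the positive part of its eigenvalue. Limits are taken as $p,T\to\infty$, and the constant $C$ may change between lines.

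### 2.1 Multi-Level Factor Model

The $p$ assets belong to $L$ countries, which belong to $S\ge2$ continents. Memberships are known. The target is the synchronized covariance matrix
$$\Sigma=BB'+\Sigma_E,\qquad \Sigma_E=\Lambda\Lambda'+\Sigma_u .$$
Here $B=(b_1,\dots,b_p)'$ holds the loadings on $k$ global factors. The national loadings are $\Lambda=\mathrm{diag}(\Lambda^1,\dots,\Lambda^L)$, where $\Lambda^l$ is $p_l\times r_l$, and $\Sigma_u=(\sigma_{u,ij})$ is sparse. A superscript $s$ selects the rows, or the diagonal block, of continent $s$.

In continent $s$ we observe
$$y_t^s=\mu^s+B^sG_t^s+e_t^s,\qquad t=1,\dots,T,$$
with covariance $\Sigma^s$. The vector $G_t^s$ is the global factor return over the trading day of continent $s$, and $e_t^s$ collects the national and idiosyncratic returns.

For a window $d$, put $n=\lfloor T/d\rfloor$. For any series $x_t$, let
$$\bar x_j=d^{-1/2}\sum_{t=(j-1)d+1}^{jd}x_t,\qquad j=1,\dots,n.$$
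We write $\langle x,z\rangle$ for the centered sample covariance of $(\bar x_j,\bar z_j)_{j\le n}$, with divisor $n$. Let $\rho_{ij}(d)$ be the population correlations of the $d$-day returns, and let $\rho_{ij}$ be the correlations of $\Sigma$. CK take $d=T^{1-\alpha}$ and assume that $\rho_{ij}(d)=\rho_{ij}$ within continents and that, between continents,
$$|\rho_{ij}(d)-\rho_{ij}|\le Cd^{-\beta}.\tag{2.1}$$

### 2.2 Aligned-POET Procedure

Let $\widehat\Sigma^s$ be the daily sample covariance matrix of continent $s$. Let $\mathcal D$ retain the national diagonal blocks of a matrix, and put $\mathcal O(H)=H-\mathcal D(H)$. The numbers of factors are taken as known.

1. For each continent, start from $X_0=0$ and compute
$$X_{j+1}=\mathrm{PC}_k\big(\mathcal O(\widehat\Sigma^s)+\mathcal D(X_jX_j')\big),\qquad j=0,\dots,\lceil\log_2T\rceil .$$
Call the last iterate $\widetilde B^s$.

2. Obtain $\widehat\Lambda^l$ by applying $\mathrm{PC}_{r_l}$ to the block of country $l$ in $\widehat\Sigma^s-\widetilde B^s\widetilde B^{s\prime}$, and set $\widehat\Lambda=\mathrm{diag}(\widehat\Lambda^1,\dots,\widehat\Lambda^L)$. Soft-threshold the off-diagonal entries of $\widehat\Sigma^s-\widetilde B^s\widetilde B^{s\prime}-(\widehat\Lambda\widehat\Lambda')^s$ at level $\tau$. The resulting matrices form the block diagonal matrix $\widehat\Sigma_u$.

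3. Form the portfolio weights $\widehat W^s=\widetilde B^s(\widetilde B^{s\prime}\widetilde B^s)^{-1}$. Set $\widehat Q_1=I_k$ and, for $s\ge2$,
$$\widehat\Gamma_s=\widehat W^{s\prime}\langle y^s,y^1\rangle\widehat W^1,\qquad \widehat Q_s\in\arg\max_{Q'Q=I_k}\mathrm{tr}(Q'\widehat\Gamma_s).$$

4. Stack the matrices $\widehat B^s=\widetilde B^s\widehat Q_s$ and define
$$\widehat\Sigma^{\mathcal A}=\widehat B\widehat B'+\widehat\Lambda\widehat\Lambda'+\widehat\Sigma_u .$$

**Remark 2.1.** The maximization in Step 3 is solved by a $k\times k$ singular value decomposition. Since $\widehat Q_s$ is orthogonal, low-frequency errors never enter the continental diagonal blocks. Step 1 discards the observed national blocks so that the national factors do not bias the global loadings.

## 3 Asymptotic Properties

We impose one assumption on the cross-section and one on the dynamics. Put $\epsilon_T=\sqrt{\log p/T}$, and let $C_0,C_1\ge1$ be constants.

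**Assumption 3.1.**

(i) $S$ and $k$ are fixed, and $1\le r_l\le C_0$. Each continent has $\asymp p$ assets, and $p_l\asymp p^c$ uniformly in $l$. The exponents satisfy $0<c<a_1\le1$ and $0<a_2\le1$. All eigenvalues of $B^{s\prime}B^s/p^{a_1}$, $\Lambda^{l\prime}\Lambda^l/p^{ca_2}$ and $\Sigma_u$ lie in $[1/C_0,C_0]$, and $\|B\|_{\max},\|\Lambda\|_{\max}\le C_0$.

(ii) $\Sigma_u$ is block diagonal over continents, and $\max_i\sum_j|\sigma_{u,ij}|^q\le m_p$ for some $q\in[0,1)$ and $m_p\ge1$.

(iii) With probability tending to one, $\max_s\|\widehat\Sigma^s-\Sigma^s\|_{\max}\le C_1\epsilon_T$.

**Assumption 3.2.** The process $Z_t=(G_t^{1\prime},\dots,G_t^{S\prime},e_t')'$ is weakly stationary with mean zero, and the following hold.

(i) Each $G^s_t$ is serially uncorrelated with covariance $I_k$. The process $e_t$ is serially uncorrelated with covariance $\Sigma_E$, and is uncorrelated with every $G^s_t$ at all leads and lags.

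(ii) For some $\beta\in(0,1]$ and some $M$, which may depend on $p$, the matrices $\Gamma_{sv}(d)=\mathrm{cov}(\bar G_1^s,\bar G_1^v)$ satisfy $\|\Gamma_{sv}(d)-I_k\|\le Md^{-\beta}$ for all $s,v$ and $d\ge1$.

(iii) For any nonrandom linear combinations $x_t$ and $z_t$ of the coordinates of $Z_t$, with $z_t$ serially uncorrelated,
$$\mathrm{var}\Big(n^{-1}\sum_{j\le n}\bar x_j\bar z_j\Big)\le C_1\,\mathrm{var}(\bar x_1)\,\mathrm{var}(\bar z_1)/n .$$

**Remark 3.1.** CK require $a_1>(3+2c)/5$ and $a_2>3/5$, a smaller range than that of Assumption 3.1(i). We state two conditions that their procedure uses without listing them. They apply Double-POET in each continent, which calls for pervasiveness there, and they set idiosyncratic covariances between continents to zero.

Under Assumptions 3.1(i) and 3.2(i), for assets in continents $s\neq v$,
$$\rho_{ij}(d)-\rho_{ij}=b_i'\{\Gamma_{sv}(d)-I_k\}b_j/(\Sigma_{ii}\Sigma_{jj})^{1/2}.$$
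Thus (2.1) gives $\|B^s\{\Gamma_{sv}(d)-I_k\}B^{v\prime}\|\le Cpd^{-\beta}$, and hence Assumption 3.2(ii) with $M\lesssim p^{1-a_1}$. Conversely, bounded $M$ gives (2.1). Restricting to $\beta\le1$ excludes only synchronized factors. Indeed, the $d$th partial sum of $G_t^s-G_t^v$ has second moment at most $2kMd^{1-\beta}$, so $\beta>1$ forces $G_t^s=G_t^v$.

Assumption 3.2(iii) holds for linear processes with independent standardized innovations and bounded fourth moments, including Gaussian processes. It also holds under summable $\rho$-mixing and bounded kurtosis of $d$-day portfolio returns (Appendix A.7). Assumptions 3.2(i) and (iii) do not follow from the conditions of CK. Theorem 3.3 below dispenses with them.

The errors that come from daily data are measured by
$$\omega_g=p^{1-a_1}\epsilon_T+\frac{m_p}{p^{a_1}},\qquad \omega_l=p^{1-a_1+c(1-a_2)}\epsilon_T+\frac{m_p}{p^{ca_2}},\qquad \eta_T=p^{(1-a_1)/2}\omega_g .$$
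The synchronization error is
$$\zeta_T=\frac{M}{d^{\beta}}+\frac dT+\sqrt{\frac{d}{p^{a_1-ca_2}\,T}} .$$
Finally, let $\theta_p$ be the smallest singular value of $(p^{-a_1/2}B,\ p^{-ca_2/2}\Lambda)$. It is bounded away from zero exactly when the smallest angle between the two loading spaces is.

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, let $\eta_T+\zeta_T=o(1)$, and put $\delta_T=\eta_T+\zeta_T\mathbf 1\{k\ge2\}$. Then*
$$\|\widehat B\widehat B'-BB'\|_{\max}=O_P(\delta_T).\tag{3.1}$$
*Suppose also that $m_p\omega_l^{1-q}=o(1)$ and that $\tau$ is a sufficiently large constant multiple of $\omega_l$. Then $\widehat\Sigma^{\mathcal A}$ is positive definite with probability tending to one, and*
$$\|\widehat\Sigma^{\mathcal A}-\Sigma\|_{\max}=O_P(\omega_l+\delta_T),\tag{3.2}$$
$$\|(\widehat\Sigma^{\mathcal A})^{-1}-\Sigma^{-1}\|=O_P\big(m_p\omega_l^{1-q}+(\omega_l+\delta_T)/\theta_p\big),\tag{3.3}$$
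$$\|\widehat\Sigma^{\mathcal A}-\Sigma\|_\Sigma=O_P\big(m_p^{1/2}\omega_l^{1-q/2}+\delta_T+p^{a_1-1/2}\delta_T^2+p^{c(a_2-1/2)}\omega_l^2\big).\tag{3.4}$$

**Remark 3.2.** For fixed $M$, the window
$$d^*\asymp\min\big\{T^{1/(1+\beta)},\ (p^{a_1-ca_2}T)^{1/(1+2\beta)}\big\}$$
makes $\zeta_T$ of order
$$\zeta_T^*=T^{-\beta/(1+\beta)}+(p^{a_1-ca_2}T)^{-\beta/(1+2\beta)} .$$
Since $a_1>ca_2$, we always have $\zeta_T^*=o(T^{-\beta/(1+2\beta)})$.

To compare the two procedures, take $a_1=a_2=1$, $q=0$, $m_p=O(1)$, $M$ fixed and $k\ge2$, so that $p^{a_1-ca_2}\asymp L$. With $d=d^*$ for Aligned-POET, the bounds are as follows.

| Loss | Structured-POET | Aligned-POET |
|---|---|---|
| Elementwise; inverse if $\theta_p\gtrsim1$ | $\varrho_T+p^{-c}+p^{c-1}$ | $\epsilon_T+\zeta_T^*+p^{-c}$ |
| Additional terms for $\Vert\cdot\Vert_\Sigma$ | $\sqrt p\,(\varrho_T^2+p^{-2c}+p^{2c-2})$ | $\sqrt p\,(\epsilon_T+\zeta_T^*)^2$ |

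For $\beta=1$, the relative Frobenius bound of CK tends to zero only if $p=o(T^{4/3})$ and $1/4<c<3/4$. Ours tends to zero for every $c\in(0,3/4]$ when $\sqrt p\log p=o(T)$, and for $c\in(3/4,1)$ when also $p^{c-1/4}=o(T)$. Remark 3.3 extends the comparison to weak factors.

We next show that $\zeta_T^*$ cannot be improved. Fix the exponents, a constant $M>0$, a sequence $m_p\ge2$, and memberships as in Assumption 3.1(i). Take $C_0$ sufficiently large. Let $\mathcal G$ be the class of Gaussian models satisfying Assumptions 3.1(i)–(ii) and 3.2(i)–(ii), and let $\mathcal G_0$ be the subclass with $\theta_p\ge1/C_0$. The infima below are over all functions of the full daily sample.

**Theorem 3.2.** *Let $\log p=o(T)$. There is a constant $c_0>0$ such that, for large $p$ and $T$,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal G}P\big(\|\widehat\Sigma-\Sigma\|_{\max}\ge c_0[\epsilon_T+\zeta_T^*\mathbf 1\{k\ge2\}]\big)\ge\tfrac14,$$
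$$\inf_{\widehat\Omega}\sup_{\mathcal G_0}P\big(\|\widehat\Omega-\Sigma^{-1}\|\ge c_0[\epsilon_T+T^{-\beta/(1+\beta)}\mathbf 1\{k\ge2\}]\big)\ge\tfrac14 .$$

**Corollary 3.1.** *Let $a_1=1$, $\log p=o(T)$ and $d=d^*$.*

*(a) If $m_p/p=O(\epsilon_T)$, the minimax elementwise rate over $\mathcal G$ is $\epsilon_T+\zeta_T^*\mathbf 1\{k\ge2\}$. It is attained by $\widehat B\widehat B'$ with its continental diagonal blocks replaced by $\widehat\Sigma^s$.*

*(b) If $k\ge2$, $a_2=1$, $q=0$, $m_p=O(1)$ and $\min(p^c,p^{1-c})\gtrsim T^{\beta/(1+\beta)}$, then $\epsilon_T+T^{-\beta/(1+\beta)}$ is the minimax rate both for the elementwise loss over $\mathcal G$ and for the inverse over $\mathcal G_0$. Aligned-POET attains both.*

The inverse bound of CK has no counterpart of $\theta_p$. Some such quantity is needed.

**Proposition 3.1.** *Let $a_1=a_2=k=r_l=1$ and $\Sigma_u=I_p$, and let all countries have the same even size. Let the data be synchronized, independent and Gaussian, with $T=o(p^c)$. Then, with the supremum taken over loadings satisfying Assumption 3.1(i) for a sufficiently large $C_0$,*
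$$\inf_{\widehat\Omega}\sup P\big(\|\widehat\Omega-\Sigma^{-1}\|\ge1/8\big)\to1 .$$

For $T\asymp p^{c/2}$, bound (3.2) of CK tends to zero in these models. It therefore also requires an additional condition, and we compare the inverse bounds when $\theta_p\gtrsim1$.

Our last result uses the low-frequency conditions of CK in place of Assumption 3.2. It also allows $B^s$ to have a known rank $k_s\in\{1,\dots,k\}$. Use $k_s$ in Step 1. Let $\widehat R(d)$ be the $d$-day sample correlation matrix, and let $\widehat D$ be the diagonal matrix of daily sample variances. Let $\widehat\Gamma$ have diagonal blocks $I_{k_s}$ and off-diagonal blocks
$$\widehat W^{s\prime}\big(\widehat D^{1/2}\widehat R(d)\widehat D^{1/2}\big)_{sv}\widehat W^v .$$
In Step 4, replace $\widehat Q_s$ by the $s$th row block of $\mathrm{PC}_k(\widehat\Gamma)$.

**Theorem 3.3.** *Let Assumption 3.1 hold with the condition on $B^{s\prime}B^s$ imposed only on its nonzero eigenvalues, and let $\lambda_{\min}(B'B)\gtrsim p^{a_1}$. Assume (2.1) and*
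$$\max_{i,j}|\widehat R_{ij}(d)-\rho_{ij}(d)|=O_P\big(\sqrt{d\log p/T}\big).$$
*Put $\delta_T=\omega_g+p^{1-a_1}\varrho_T$. If $\delta_T+m_p\omega_l^{1-q}=o(1)$ and $\tau$ is as in Theorem 3.1, the modified estimator satisfies (3.1)–(3.4).*

**Remark 3.3.** In the elementwise norm, Theorem 3.3 lowers the multiplier of $\varrho_T$ from $p^{5(1-a_1)}$ to $p^{1-a_1}$. More generally, consider the parameter range of CK, with (2.1) in force. Whenever one of their three bounds tends to zero, the corresponding bounds of Theorems 3.1 and 3.3 are of no larger order. For the inverse, this assumes $\theta_p\gtrsim1$. Appendix A.7 gives the calculation.

## 4 Conclusion

When the same global factors are pervasive in all continents, low-frequency returns are needed only to align the continental loadings. Under Assumptions 3.1 and 3.2 with bounded $M$, this reduces the synchronization term to $\zeta_T^*$ and removes it when $k=1$. For $k\ge2$, the term $\zeta_T^*$ is unavoidable in the elementwise norm.

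The lower bounds concern the class with unspecified lead-lag dependence, and narrower classes may permit faster rates. We do not claim optimality for the daily-data terms under weak factors, or for the relative Frobenius bound. The window and threshold depend on unknown quantities, as they do for Structured-POET. Their data-driven choice and a numerical evaluation remain for future work.

## Appendix: Proofs

### A.1 Estimation within continents

We use Lemma 5.4 of Tu et al. (2016). For matrices $X$ and $A$ of the same size, with $A$ of full column rank,
$$\min_{O'O=I}\|XO-A\|_F^2\le\frac{\|XX'-AA'\|_F^2}{2(\sqrt2-1)\lambda_{\min}(A'A)} .\tag{A.1}$$
The next lemma is a row-wise perturbation bound of the kind studied by Fan et al. (2018) and Cape et al. (2019).

**Lemma A.1.** *Let $A$ have $r\le C$ columns, with $\|A\|_{2,\infty}\le C$ and $\lambda_{\min}(A'A)\ge\ell>0$. Let $E$ be symmetric with $\varepsilon=\|E\|_\infty/\ell\le1/4$. For some orthogonal $O$, the matrix $X=\mathrm{PC}_r(AA'+E)O$ satisfies*
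$$\ell^{-1/2}\|X-A\|_F+\|X-A\|_{2,\infty}+\|XX'-AA'\|_{\max}\le C\varepsilon .$$

*Proof.* We have $\|E\|\le\varepsilon\ell$. By Weyl's inequality, the leading $r$ eigenvalues of $AA'+E$ are at least $3\ell/4$, and the others are at most $\varepsilon\ell$ in absolute value. Hence $XX'-AA'$ has operator norm at most $2\varepsilon\ell$ and rank at most $2r$. Choosing $O$ by (A.1) gives the first bound.

The eigenvector equation $(AA'+E)X=XX'X$ yields
$$X-A=A(A-X)'X(X'X)^{-1}+EX(X'X)^{-1}.$$
Since $X'X\succeq(3\ell/4)I$,
$$\|X-A\|_{2,\infty}\le C\varepsilon+\tfrac43\varepsilon\|X\|_{2,\infty}\le C\varepsilon+\tfrac13\|X-A\|_{2,\infty}.$$
This proves the second bound, which implies the third. ∎

**Lemma A.2.** *Work on the event in Assumption 3.1(iii), with $p$ and $T$ large. If $\omega_g=o(1)$, there are orthogonal $O_s$ such that*
$$p^{-a_1/2}\|\widetilde B^sO_s-B^s\|_F+\|\widetilde B^sO_s-B^s\|_{2,\infty}\le C\omega_g .\tag{A.2}$$
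*If $\omega_l=o(1)$ and $\tau$ is as in Theorem 3.1, there are orthogonal $O^l$ such that, uniformly in $l$,*
$$p^{-ca_2/2}\|\widehat\Lambda^lO^l-\Lambda^l\|_F+\|\widehat\Lambda^lO^l-\Lambda^l\|_{2,\infty}\le C\omega_l ,\tag{A.3}$$
*and $\Delta_u=\widehat\Sigma_u-\Sigma_u$ satisfies*
$$\|\Delta_u\|_{\max}\le C\omega_l,\qquad\|\Delta_u\|\le Cm_p\omega_l^{1-q},\qquad p^{-1}\|\Delta_u\|_F^2\le Cm_p\omega_l^{2-q}.\tag{A.4}$$

*Proof.* The entries of $\Sigma_u$ are bounded, so $\|\Sigma_u\|_\infty\le Cm_p$. Because $\mathcal O(\Lambda\Lambda')=0$, the matrix used in iteration $j$ is $B^sB^{s\prime}+E_j$, where
$$E_j=\mathcal O(\widehat\Sigma^s-\Sigma^s+\Sigma_u^s)+\mathcal D(X_jX_j'-B^sB^{s\prime}).$$
Put $\varepsilon_j=C_0\|E_j\|_\infty/p^{a_1}$. Then
$$\varepsilon_j\le C\omega_g+Cp^{c-a_1}\|X_jX_j'-B^sB^{s\prime}\|_{\max}.$$
As $c<a_1$, we have $\varepsilon_0=o(1)$. If $\varepsilon_j\le1/4$, Lemma A.1 gives $\varepsilon_{j+1}\le C\omega_g+\varepsilon_j/2\le1/4$. At the last iteration, therefore, $\varepsilon_j\le C\omega_g+1/T\le C\omega_g$. Lemma A.1 now gives (A.2).

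The national block used in Step 2 equals $\Lambda^l\Lambda^{l\prime}+E$ with
$$\|E\|_\infty\le C(p^c\omega_g+m_p)\le Cp^{ca_2}\omega_l .$$
Lemma A.1 gives (A.3). Since $\epsilon_T\le\omega_g\le\omega_l$, the matrix to be thresholded differs from $\Sigma_u^s$ by at most $C\omega_l\le\tau$ in each entry. After thresholding, the off-diagonal errors are at most $\min(|\sigma_{u,ij}|,2\tau)$ and the diagonal errors are at most $\tau$. Summing these errors and their squares along each row gives (A.4). ∎

### A.2 Alignment across continents

**Lemma A.3.** *Under Assumptions 3.1 and 3.2, if $\eta_T+\zeta_T=o(1)$, there is an orthogonal $O$ such that*
$$p^{-a_1/2}\|\widehat BO-B\|_F+\|\widehat BO-B\|_{2,\infty}=O_P(\delta_T).\tag{A.5}$$

*Proof.* Replacing each $\widetilde B^s$ by $\widetilde B^sO_s$ changes $\widehat Q_s$ to $O_s'\widehat Q_sO_1$ and $\widehat B$ to $\widehat BO_1$. We may therefore take $O_s=I$ in (A.2).

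*Step 1: a deterministic bound.* Let $H$ be symmetric positive definite, and let $Q$ maximize $\mathrm{tr}\{Q'(H+E)\}$ over orthogonal matrices. Orthogonality and comparison with $I$ give
$$\tfrac12\mathrm{tr}\{(Q-I)'H(Q-I)\}=\mathrm{tr}\{(I-Q)'H\}\le\mathrm{tr}\{(Q-I)'E\}.$$
Consequently,
$$\|Q-I\|_F\le2\|E\|_F/\lambda_{\min}(H).\tag{A.6}$$
The distance between $H$ and $I$ does not enter this bound.

*Step 2: a moment bound.* Let $x_t$ and $z_t$ be vectors of nonrandom linear combinations of $Z_t$, with $z_t$ serially uncorrelated. Then
$$\mathrm E\|\langle x,z\rangle-\mathrm{cov}(\bar x_1,\bar z_1)\|_F\le C\big(\mathrm E\|\bar x_1\|^2\,\mathrm E\|\bar z_1\|^2/n\big)^{1/2}.\tag{A.7}$$
For the uncentered sample moment, sum Assumption 3.2(iii) over the entries. For the product of the sample means, use the Cauchy–Schwarz inequality with
$$\mathrm E\Big\|n^{-1}\sum_j\bar x_j\Big\|^2\le\mathrm E\|\bar x_1\|^2,\qquad \mathrm E\Big\|n^{-1}\sum_j\bar z_j\Big\|^2=\mathrm E\|\bar z_1\|^2/n .$$

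*Step 3: the estimated portfolios.* Put $W^s=B^s(B^{s\prime}B^s)^{-1}$ and $\nu=p^{ca_2-a_1}$. The map $X\mapsto X(X'X)^{-1}$ is Lipschitz in operator norm on matrices whose singular values lie in a fixed compact subset of $(0,\infty)$. After rescaling, (A.2) therefore gives
$$\|\widehat W^s-W^s\|\le Cp^{-a_1/2}\omega_g,\qquad\|P_s-I\|\le C\omega_g,\quad\text{where }P_s=\widehat W^{s\prime}B^s.\tag{A.8}$$
Write $\widehat W^{s\prime}e_t^s=V_s\xi_t^s$, where
$$\xi_t^s=\begin{pmatrix}\nu^{-1/2}W^{s\prime}e_t^s\\ p^{-1/2}e_t^s\end{pmatrix},\qquad V_s=\big(\nu^{1/2}I_k,\ \ p^{1/2}(\widehat W^s-W^s)'\big).$$
Then $\|V_s\|\le\sqrt\nu+C\eta_T=o(1)$. The coefficients defining $\xi_t^s$ are nonrandom, and $\mathrm E\|\bar\xi_1^s\|^2\le C$ because $\|\Sigma_E\|\le Cp^{ca_2}$ and $\mathrm{tr}\,\Sigma_E\le Cp$. For $s\ge2$,
$$\widehat\Gamma_s=P_s\langle G^s,G^1\rangle P_1'+P_s\langle G^s,\xi^1\rangle V_1'+V_s\langle\xi^s,G^1\rangle P_1'+V_s\langle\xi^s,\xi^1\rangle V_1' .$$
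By (A.7), the first bracket is $O_P(1)$. The other three have zero population counterparts, so they are $O_P(n^{-1/2})$ in Frobenius norm. Hence
$$\|\widehat\Gamma_s-\langle G^s,G^1\rangle\|_F=O_P\big(\eta_T+\sqrt{\nu/n}\big).\tag{A.9}$$
This argument does not require the weights to be independent of the returns.

*Step 4: cancellation.* Let $H=\langle G^1,G^1\rangle$. It is symmetric, and $H=I+o_P(1)$ by (A.7). Assumption 3.2(ii) gives
$$\|\mathrm{cov}(\bar G_1^s-\bar G_1^1,\bar G_1^1)\|\le Md^{-\beta},\qquad \mathrm E\|\bar G_1^s-\bar G_1^1\|^2=2\,\mathrm{tr}\{I-\Gamma_{s1}(d)\}\le2kMd^{-\beta}.$$
Apply (A.7) with $x=G^s-G^1$ and $z=G^1$. This yields
$$\|\langle G^s,G^1\rangle-H\|_F=O_P\big(Md^{-\beta}+\sqrt{Md^{-\beta}/n}\big)=O_P(Md^{-\beta}+1/n).$$
Combining this with (A.6) and (A.9), we obtain $\|\widehat Q_s-I\|_F=O_P(\eta_T+\zeta_T)$. If $k=1$, then $\widehat Q_s\in\{-1,1\}$, so $\widehat Q_s=1$ with probability tending to one. In both cases, (A.5) follows from (A.2) and
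$$\widehat B^s-B^s=(\widetilde B^s-B^s)\widehat Q_s+B^s(\widehat Q_s-I).\qquad∎$$

### A.3 Proof of Theorem 3.1

Absorb the orthogonal matrices in (A.3) and (A.5) into $\widehat\Lambda$ and $\widehat B$. The row-wise bounds and (A.4) give (3.1) and (3.2). By (A.4), $\lambda_{\min}(\widehat\Sigma^{\mathcal A})\ge\lambda_{\min}(\widehat\Sigma_u)\ge1/(2C_0)$ with probability tending to one.

*The inverse.* Put $A=(B,\Lambda)$, $\widehat A=(\widehat B,\widehat\Lambda)$ and $D=\mathrm{diag}(p^{a_1/2}I,p^{ca_2/2}I)$. Since $\widehat\Lambda-\Lambda$ is block diagonal,
$$\gamma:=\|(\widehat A-A)D^{-1}\|=O_P(\omega_l+\delta_T).$$
Let $\check\Sigma=\widehat A\widehat A'+\Sigma_u$. By (A.4), $\|(\widehat\Sigma^{\mathcal A})^{-1}-\check\Sigma^{-1}\|=O_P(m_p\omega_l^{1-q})$. It remains to show that $\|\check\Sigma^{-1}-\Sigma^{-1}\|\le C\gamma/\theta_p$. Both inverses are bounded, so we may assume $\theta_p>0$ and $\gamma\le\theta_p/2$.

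With $V=AD^{-1}$, we have $AD=(\Sigma-\Sigma_u)V(V'V)^{-1}$. Hence $\|\Sigma^{-1}AD\|\le C/\theta_p$. The smallest singular value of $\widehat AD^{-1}$ is at least $\theta_p/2$, so the same argument gives $\|\check\Sigma^{-1}\widehat AD\|\le C/\theta_p$. The required bound follows from
$$\Sigma^{-1}-\check\Sigma^{-1}=\check\Sigma^{-1}\big[\widehat AD\,\{(\widehat A-A)D^{-1}\}'+(\widehat A-A)D^{-1}(AD)'\big]\Sigma^{-1}.$$

*The relative Frobenius norm.* Let $X$ be $B$ or $\Lambda$, and put $\Delta=\widehat X-X$. Since $\|\Sigma^{-1/2}X\|\le1$ and $\|\Sigma^{-1}\|\le C_0$,
$$\|\widehat X\widehat X'-XX'\|_\Sigma\le Cp^{-1/2}\|\Delta\|_F(1+\|\Delta\|).$$
For $X=B$, this is $O_P(\delta_T+p^{a_1-1/2}\delta_T^2)$ by (A.5). For $X=\Lambda$, we have $\|\Delta\|\le Cp^{ca_2/2}\omega_l$ and $\|\Delta\|_F\le C\sqrt L\,p^{ca_2/2}\omega_l$, where $L\asymp p^{1-c}$. The resulting bound is $C(\omega_l+p^{c(a_2-1/2)}\omega_l^2)$. Adding $\|\Delta_u\|_\Sigma\le Cp^{-1/2}\|\Delta_u\|_F$ proves (3.4). ∎

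### A.4 Proofs of Theorem 3.2 and Corollary 3.1

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). If two laws have Kullback–Leibler divergence at most $1/2$, every test has maximal error probability at least $1/4$. If $J$ laws each have divergence at most $K$ from a common law, Fano's inequality bounds this probability below by $1-(K+\log2)/\log J$. An estimator then errs by at least half the separation of the parameters with the same probability. It suffices to treat each term of the rates separately.

*Step 1: the loadings.* Let $\iota_l=p_l^{-1/2}\mathbf 1$, and let $\iota_l^\perp$ be a unit vector orthogonal to it with entries $O(p^{-c/2})$. In each continent choose $k$ disjoint sets of $N\asymp p^{a_1-c}$ countries. A country in the $a$th set has loading vector $p^{c/2}\iota_l$ on global factor $a$. All other global loadings are zero. Thus $B^{s\prime}B^s=Np^cI_k$.

Take $\Sigma_u=I$ and $\mu^s=0$. We use two designs for $\Lambda$. In each, $\{B^{s\prime}(\Sigma_E^s)^{-1}B^s\}^{-1}=\sigma^2I_k$.

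- Design I has $\Lambda^l=p^{ca_2/2}\iota_l$ and $\sigma^2=(1+p^{ca_2})/(Np^c)\asymp p^{ca_2-a_1}$.
- Design II has $\Lambda^l=p^{ca_2/2}\iota_l^\perp$ and $\sigma^2=1/(Np^c)$.

Both satisfy Assumptions 3.1(i)–(ii). In Design II, $\theta_p\gtrsim1$ and
$$\Sigma^{-1}=\Sigma_E^{-1}-BB'/(1+SNp^c).\tag{A.10}$$
These statements remain true if any $B^s$ is multiplied on the right by an orthogonal matrix.

*Step 2: the term $\epsilon_T$.* Use Design II with synchronized independent observations. For $i=1,\dots,p$, let model $i$ add $\gamma=\epsilon_T$ to $\sigma_{u,ii}$. Revealing all factors shows that its divergence from the unperturbed model is at most
$$T\{\gamma-\log(1+\gamma)\}/2\le(\log p)/4 .$$
Distinct models differ by $\gamma$ in the elementwise norm. By (A.10), the unperturbed inverse satisfies $\|\Sigma^{-1}-I\|_{\max}=o(1)$. The Sherman–Morrison formula then shows that the inverses under models $i$ and $j\ne i$ differ by $\gamma(1+o(1))$ in entry $(i,i)$. Fano's inequality gives the term $\epsilon_T$ for both losses.

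*Step 3: two dynamic models.* Let $k\ge2$. Integrals over $\lambda\in[-\pi,\pi]$ are taken with respect to $d\lambda/2\pi$, so standard white noise has spectral density $I$. For a small constant $\kappa>0$, put
$$\psi(\lambda)=1-\kappa|\lambda|^\beta\ \text{ if }\beta<1,\qquad\psi\equiv1\ \text{ if }\beta=1 .$$
For $h\in(0,1]$, let $R$ rotate the first two coordinates by the angle $\phi=\kappa h^\beta$. Define the real, even transfer functions
$$\Phi_0=\psi I,\qquad\Phi_1=\psi\,\big(R\,\mathbf 1\{|\lambda|\le h\}+I\,\mathbf 1\{|\lambda|>h\}\big).$$

Take three independent Gaussian processes: standard white noise $G^1$, white noise $e$ with covariance $\Sigma_E$, and a stationary process $\chi$ with spectral density $(1-\psi^2)I_k$. Let $X^{(j)}$ be $\chi$ plus the result of filtering $G^1$ by $\Phi_j$. Since $\Phi_j\Phi_j'=\psi^2I$, each $X^{(j)}$ is standard white noise.

In both models, $G^s=G^1$ for $s\ne2$. In model 0, continent 2 has loadings $B^2$ and factors $X^{(0)}$. In model 1, it has loadings $B^2R$ and factors $R'X^{(1)}$. Thus $y_t^2=B^2X_t^{(j)}+e_t^2$ in model $j$, and Assumption 3.2(i) holds.

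To check Assumption 3.2(ii), let
$$\mathcal K_d(\lambda)=d^{-1}\Big|\sum_{t=1}^de^{\mathrm it\lambda}\Big|^2\le\min\{d,\ \pi^2/(d\lambda^2)\}$$
be the Fejér kernel, which integrates to one. The matrix $\Gamma_{21}(d)$ equals $\int\mathcal K_d\Phi_0$ in model 0 and $\int\mathcal K_dR'\Phi_1$ in model 1. In either case,
$$\|\Gamma_{21}(d)-I\|\le\int\mathcal K_d(1-\psi)+\phi\int_{|\lambda|>h}\mathcal K_d\le C\kappa d^{-\beta}+\kappa h^\beta\min\Big\{1,\frac\pi{dh}\Big\}\le C\kappa d^{-\beta}.$$
For small $\kappa$, both models therefore belong to $\mathcal G$, and to $\mathcal G_0$ under Design II.

The $(2,1)$ blocks of the two target matrices differ by $B^2(R-I)B^{1\prime}$, which has an entry of order $\phi$. Under Design II, (A.10) shows that the inverses differ in operator norm by at least $Np^c\|R-I\|/(1+SNp^c)\gtrsim\phi$.

*Step 4: the divergence.* Revealing the whole sequence $G^1$ can only increase the divergence. Given $G^1$, the data outside continent 2 are independent of those inside and have the same law in both models.

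Generalized least squares splits $y_t^2$ into $X_t^{(j)}+\upsilon_t$, where $\upsilon_t$ is white noise with covariance $\sigma^2I_k$, and an independent residual whose law does not depend on $j$. Let $\mathbb T(f)$ denote the $T\times T$ Toeplitz matrix with entries $\int e^{\mathrm i(t-t')\lambda}f(\lambda)$. Given $G^1$, the $k$ coordinate series of $X^{(j)}+\upsilon$ are independent and Gaussian. In both models, each has covariance $\mathbb T(w)$, where $w=1-\psi^2+\sigma^2$. The conditional means differ by $G^1$ filtered by $\Phi_1-\Phi_0$. Averaging the Gaussian divergence over $G^1$ gives
$$\mathrm{KL}\le\tfrac12\mathrm{tr}\{\mathbb T(w)^{-1}\mathbb T(g)\},\qquad g=\|\Phi_1-\Phi_0\|_F^2\le2\phi^2\mathbf 1_{[-h,h]} .$$

The matrix function $\begin{pmatrix}w&1\\1&1/w\end{pmatrix}$ is positive semidefinite, and hence so is $\begin{pmatrix}\mathbb T(w)&I\\I&\mathbb T(1/w)\end{pmatrix}$. Its Schur complement gives $\mathbb T(w)^{-1}\preceq\mathbb T(1/w)$. Therefore
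$$\mathrm{KL}\le\phi^2\,\mathrm{tr}\{\mathbb T(1/w)\mathbb T(\mathbf 1_{[-h,h]})\}=T\phi^2\int\frac fw,\qquad f=\mathcal K_T*\mathbf 1_{[-h,h]},$$
where the convolution is periodic. The function $f$ takes values in $[0,1]$ and has the same integral as $\mathbf 1_{[-h,h]}$. Since $1/w$ is nonincreasing in $|\lambda|$, the product $\{1/w-1/w(h)\}(f-\mathbf 1_{[-h,h]})$ is nowhere positive. Integrating it, and using $w\ge1-\psi+\sigma^2$, we obtain
$$\mathrm{KL}\le T\kappa^2h^{2\beta}\int_{|\lambda|\le h}\frac1{1-\psi+\sigma^2}.\tag{A.11}$$

*Step 5: the choice of $h$.* Under Design I, take $h=(\sigma^2/T)^{1/(1+2\beta)}$. Then (A.11) is at most $\kappa^2$, and $\phi\asymp(p^{a_1-ca_2}T)^{-\beta/(1+2\beta)}$.

If $\beta<1$, also use Design II with $h=T^{-1/(1+\beta)}$. Then (A.11) is at most $\kappa/(1-\beta)$, and $\phi\asymp T^{-\beta/(1+\beta)}$. For small $\kappa$, the two-point bound applies in both cases. If $\beta=1$, the term $T^{-1/2}\le\epsilon_T$ is covered by Step 2. This proves Theorem 3.2. ∎

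*Proof of Corollary 3.1.* In $\mathcal G$, the daily returns of a continent are independent Gaussian vectors with bounded coordinate variances. Bernstein's inequality and a union bound give Assumption 3.1(iii) uniformly. Assumption 3.2(iii) holds uniformly by Appendix A.7. The proof of Theorem 3.1 uses only the constants in these assumptions, so its bounds are uniform as well.

In (a), $\eta_T\lesssim\epsilon_T$, and (3.1) gives the upper bound. In (b), $p^{-c}+\zeta_T^*\lesssim T^{-\beta/(1+\beta)}$, and (3.2)–(3.3) give the upper bounds. Theorem 3.2 gives the lower bounds. ∎

### A.5 Proof of Proposition 3.1

Consider vectors $v=(z_1,-z_1,\dots,z_{p/2},-z_{p/2})'$ with $z_i\in\{-1,1\}$. For two independent uniform choices, Hoeffding's inequality gives $P(|v'w|>p/2)\le2e^{-p/16}$. For large $p$, a union bound therefore yields at least $e^{p/40}$ such vectors with $|v'w|\le p/2$ for all distinct pairs.

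Let $p_1$ be the common country size. Take $\Lambda^l=\mathbf 1$ and $B_v=\mathbf 1+p_1^{-1/2}v$, and let $\Sigma_v$ be the resulting covariance matrix. Each $v$ sums to zero in every country, so $\Sigma_E^{-1}v=v$. By the Sherman–Morrison formula,
$$v'\Sigma_w^{-1}v=p-\frac{(v'w)^2}{p_1\{1+p/(1+p_1)+p/p_1\}} .$$
The denominator is at most $3p$. For $v\ne w$, it follows that
$$\|\Sigma_w^{-1}-\Sigma_v^{-1}\|\ge\frac{p^2-p^2/4}{3p^2}=\frac14 .$$
Revealing the factors bounds each pairwise divergence by $T\|v-w\|^2/(2p_1)\le2Tp/p_1=o(p)$. Fano's inequality completes the proof. ∎

### A.6 Proof of Theorem 3.3

Write $B^s=A^sU_s$, where $A^s$ has $k_s$ columns and $U_sU_s'=I_{k_s}$. Since $A^sA^{s\prime}=B^sB^{s\prime}$, Lemma A.2 and (A.8) apply with $A^s$ in place of $B^s$. Absorb $O_s$ into $A^s$ and $U_s$. Then
$$\|\widehat W^{s\prime}B^s-U_s\|\le C\omega_g,\qquad\|\widehat W^s\|\le Cp^{-a_1/2}.$$

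For $s\ne v$, the $(s,v)$ block of $\widehat D^{1/2}\widehat R(d)\widehat D^{1/2}$ differs from $B^sB^{v\prime}$ by $O_P(\varrho_T)$ in the elementwise norm, and hence by $O_P(p\varrho_T)$ in operator norm. Let $U$ stack the matrices $U_s$. Because the dimension of $\widehat\Gamma$ is bounded, $\|\widehat\Gamma-UU'\|_\infty=O_P(\delta_T)$. Moreover, $U'U\succeq B'B/(C_0p^{a_1})\succeq I/C$.

Lemma A.1 gives $\|\mathrm{PC}_k(\widehat\Gamma)O-U\|_F=O_P(\delta_T)$ for some orthogonal $O$, and (A.5) follows. Appendix A.3 uses only (A.3)–(A.5), so it applies unchanged. ∎

### A.7 Verification of Remarks 3.1 and 3.3

*Sufficient conditions for Assumption 3.2(iii).* For a linear process, write $(\bar x_j)_{j\le n}=F_1\varepsilon$ and $(\bar z_j)_{j\le n}=F_2\varepsilon$, where $\varepsilon$ has independent standardized coordinates with bounded fourth moments. With $H=F_1'F_2$,
$$\mathrm{var}(\varepsilon'H\varepsilon)=\sum_iH_{ii}^2(\mathrm E\varepsilon_i^4-1)+\sum_{i<j}(H_{ij}+H_{ji})^2\le C\,\mathrm{tr}(F_1F_1'F_2F_2').$$
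Since $F_2F_2'=\mathrm{var}(\bar z_1)I_n$, the trace equals $n\,\mathrm{var}(\bar x_1)\mathrm{var}(\bar z_1)$. Dividing by $n^2$ gives the condition.

Under $\rho$-mixing, the absolute correlation of $\bar x_i\bar z_i$ and $\bar x_j\bar z_j$ is at most the mixing coefficient at lag $|i-j|$. Bounded kurtosis gives $\mathrm E\bar x_j^2\bar z_j^2\le C\,\mathrm{var}(\bar x_1)\mathrm{var}(\bar z_1)$. Summing over $i$ and $j$ gives the condition.

*Comparison with CK.* Put $x=1-a_1$ and $z=c(1-a_2)$. Their rate $\omega_T$ satisfies
$$\omega_T\ge p^{5(x+z)/2}\epsilon_T+m_pp^{-c(5a_2-3)/2}.$$
Their parameter range implies $a_1>c$ and $(3a_1-1)/2>c\ge ca_2\ge c(5a_2-3)/2$. Hence $\omega_l+\eta_T\lesssim\omega_T$. By Remark 3.1, $\delta_T\lesssim\eta_T+p^x\varrho_T$ in both of our theorems.

Their elementwise bound is at least $\omega_T+p^x\varrho_T$, and their other two bounds are at least $m_p\omega_T^{1-q}+p^x\varrho_T$. This accounts for all our terms except the two quadratic terms in (3.4).

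Up to constants, their relative Frobenius bound also contains
$$t_1=p^{1/2+10x}\varrho_T^2,\qquad t_2=m_p^2p^{1/2-c(5a_2-3)},\qquad p^{10x+2c-3/2}.$$
The last term tends to zero only if $c<3/4$. In that case,
$$p^{a_1-1/2}\delta_T^2\lesssim p^{1/2+2x}\varrho_T^2+m_p^2p^{1/2-2a_1}\le t_1+t_2,$$
$$p^{c(a_2-1/2)}\omega_l^2\lesssim p^{2x+z+c/2}\epsilon_T^2+m_p^2p^{-ca_2-c/2}\le\omega_T^{2/5}t_1^{4/5}+t_2 .$$
Finally, $\omega_T^{2/5}t_1^{4/5}\le\omega_T+t_1$ once $\omega_T+t_1\le1$. ∎
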